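# A Subexponential Time Algorithm for Max Hamming Distance X3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In X3SAT, exactly one literal must be true in each clause, and clauses have at most three literals. Hoi, Jain and Stephan count the pairs of solutions at each Hamming distance in time $O^*(1.3298^n)$, where $n$ is the number of variables. Using the tensor contraction theorem from a 2026 preprint of OpenAI, we do this deterministically in polynomial space and time $O^*(2^{O(t/\sqrt{\log(t+2)})})$. Here $t$ is the cycle rank of the incidence graph. One can always arrange $t\le 2n$, and $t$ may be far smaller than $n$. We also give a bound for XSAT formulas of moderate total length. In terms of $n$ alone, the resulting exponent $O(n/\sqrt{\log n})$ for X3SAT is inherited from the contraction theorem and is not improved here.

## 1 Introduction

The satisfiability problem asks for an assignment that makes at least one literal true in every clause of a formula. Exact Satisfiability (XSAT) demands exactly one true literal per clause, and X3SAT is its restriction to clauses with at most three literals. Both are NP-complete [14]. Throughout, $n$ is the number of variables, $m$ the number of clauses and $L$ the number of literal occurrences. Logarithms are binary, and $O^*$ hides factors polynomial in the input length.

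When several solutions are wanted, it matters how different they can be. The Max Hamming Distance problem asks for the largest number of variables on which two solutions disagree. It was studied by Crescenzi and Rossi [5] and by Angelsmark and Thapper [1]. For XSAT, Dahllöf [6] obtained time $O^*(1.8348^n)$, and Hoi and Stephan [9] obtained $O^*(1.4983^n)$. For X3SAT, Fu, Zhou and Yin [7] obtained $O^*(1.6760^n)$. Hoi, Jain and Stephan [8] lowered this to $O^*(1.3298^n)$, while also counting the pairs at every distance.

In October 2026, preprints of OpenAI [13] and Anthropic [3] gave subexponential algorithms for 3-SAT. The first counts the solutions of formulas of fixed clause width in time $2^{O(n\log\log n/\sqrt{\log n})}$, and it avoids the factor $\log\log n$ on sparse networks. Chen, Jiang and Zhu [2] transferred the former bound to counting XSAT solutions. Ring-valued constraints are treated in [16].

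The aim of this paper is to compute all the distance counts of [8] within the following bounds. Both use polynomial space, and both rest on a theorem of the preprint [13], quoted below as Theorem 3.

- **Cycle rank (Theorem 5).** The time is $O^*(2^{O(t/\sqrt{\log(t+2)})})$, where $t$ is the least number of literal occurrences whose removal makes the incidence graph a forest. For X3SAT this gives $O^*(2^{O(n/\sqrt{\log n})})$.
- **Long clauses (Theorem 6).** For XSAT, let $\mu$ be either $n$ or $m$, and suppose that $L\le\mu^{21/20}$. Then the time is $O^*(2^{O(\mu\log(2+L/\mu)/\sqrt{\log(\mu+2)})})$.

The scope of the improvement should be stated plainly. The bound in $n$ for X3SAT also follows from Theorem 3 by a routine encoding, and we have not succeeded in going below it in the worst case. To our knowledge, the dependence on $t$ and the bound for long clauses have not appeared before. Section 4 compares both with what the known reductions give.

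## 2 Basic Approach

Following [8], the *HD-polynomial* of a formula $\phi$ is
$$HD_\phi(u)=\sum_{(\beta_1,\beta_2)}u^{d(\beta_1,\beta_2)}.$$
The sum runs over ordered pairs of solutions, and $d$ is the Hamming distance. The polynomial is zero if $\phi$ has no solution. Otherwise its degree is the maximum distance.

The *incidence graph* of $\phi$ has a vertex for each variable, a vertex for each clause and an edge for each literal occurrence. The *cycle rank* of a multigraph is its number of edges, minus its number of vertices, plus its number of components. It equals the least number of edges whose deletion leaves a forest.

**Example 1.** Let $\phi=(x_1,x_2,x_3)\wedge(x_3,x_4,x_5)\wedge(x_5,x_6,x_1)$. Listed by their true variables, the solutions are
$$\{x_2,x_4,x_6\},\quad\{x_1,x_4\},\quad\{x_3,x_6\},\quad\{x_2,x_5\}.$$
The first has distance 3 from each of the others, and these have distance 4 from one another. Hence $HD_\phi(u)=6u^4+6u^3+4$. The incidence graph is connected, with nine vertices and nine edges, so its cycle rank is 1.

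Each coefficient of $HD_\phi$ is at most $4^n$. It therefore suffices to compute the integer $HD_\phi(U)$ for $U=2^{2n+1}$ and to read off its digits in base $U$. We express this integer as the value of a network.

**Definition 2.** A *network* is a multigraph $H$, possibly with loops, whose edges take values in $\{0,1\}^2$. Each vertex has a *table*, which maps the values on its edges to a nonnegative integer. The *weight* of an assignment of values to all edges is the product of the resulting table entries. The sum of all weights is denoted by $Z(H)$. An edge is *active* in an assignment if its value is not $(0,0)$.

A *Boolean network* is defined in the same way, except that the graph is bipartite and all edge values and table entries lie in $\{0,1\}$. We call its edges *wires*.

The next result is Theorem D.1 of [13], in the form recorded by Koana, Kumabe and Nederlof [11, Theorem A.1]. It is stated there modulo $2^P$. Taking $P$ larger than the number of wires gives the exact value.

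**Theorem 3 (OpenAI).** *Fix a constant $C$. Let a Boolean network have at most $Cs$ vertices, at most $Cs$ wires and maximum degree at most $\lceil s^{9/10}\rceil$, where $s\ge2$. Suppose that it has a description of length $D$ from which a fixed deterministic procedure evaluates any table entry in time $(s+D)^{O(1)}$. Then its value can be computed deterministically in time $2^{O(s/\sqrt{\log s})}(s+D)^{O(1)}$ and space $(s+D)^{O(1)}$.*

Eliminating the tree-like parts of a formula leaves a network with $O(t)$ edges. Its table entries, however, may have far more than $t$ bits, and writing them out as Boolean constraints would undo the saving. We therefore reduce them modulo small primes and expand them one bit at a time. This is done for large groups of vertices at once, so the expansion has few terms. The same grouping lets us compress the edges of long clauses, most of which are inactive.

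## 3 Algorithm for Computing the HD-polynomial

Write $g(x)=x/\sqrt{\log(x+2)}$. This function is increasing for $x\ge 0$, and $g(cx)=O(g(x))$ for every constant $c$. The algorithm uses three preparatory operations.

**(a) Removing dependent clauses.** This step is due to Jansen and Pieterse [10] and is also used in [2]. Reading $\neg x$ as $1-x$, each clause is a linear equation over $\mathbb Q$. If the system is inconsistent, the answer is 0. Otherwise we keep a maximal linearly independent set of the original equations. At most $n$ clauses remain, and the solutions are unchanged. Neither $L$ nor the cycle rank increases.

**(b) Building the network.** We put tables on the incidence graph. The value on an edge stands for the truth values of its literal in the two solutions.

- The table of a clause is 1 if, in each of the two coordinates, exactly one of its edges carries a 1. Otherwise it is 0.
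- The table of a variable $x$ is $\sum_{i,j\in\{0,1\}}U^{|i-j|}\chi_{ij}$. Here $\chi_{ij}$ is 1 if every edge at $x$ carries the truth values of its literal under $x=i$ and $x=j$, and it is 0 otherwise.

Expanding the variable tables gives one term for each pair of assignments to the variables. The clause tables keep exactly the pairs of solutions. Thus $Z(H)=HD_\phi(U)$.

**(c) Splitting a vertex.** Let $z$ be a variable or clause vertex, and let $A$ be a nonempty set of its edges. A new vertex $z'$ takes over the edges in $A$ and is joined to $z$ by a new edge $e$.

- If $z$ is a variable, it treats $e$ as a positive occurrence. The table of $z'$ is the indicator that the values on $A$ are those implied by the value on $e$.
- If $z$ is a clause, it treats $e$ as one of its literals. The table of $z'$ is the indicator that the value on $e$ is the coordinatewise integer sum of the values on $A$.

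In both cases the assignments of nonzero weight before and after the split correspond bijectively and have equal weights. So $Z(H)$ is unchanged. One vertex and one edge are added, so the cycle rank is unchanged too.

**Algorithm.**

1. Perform (a) and (b), and set $p_{main}=1$.
2. Apply (c) with $|A|=2$ until all degrees are at most 3.
3. While there is a loop or a vertex of degree at most 2, simplify as in Case 1.
4. Compute the value $Z$ of the remaining network as in Case 2. The empty network has value 1.
5. Output the digits of $p_{main}\cdot Z$ in base $U$.

### 3.1 Case 1

This case applies when there is a loop or a vertex of degree at most 2. The rules are the usual ones for sparse constraint problems and tensor networks [12, 15]. We apply the first rule that fits.

**(i) A vertex has degree 0.** Multiply $p_{main}$ by its only table entry and delete the vertex.

**(ii) A vertex has a loop.** Sum its table over the four values of the loop and delete the loop.

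**(iii) A vertex has degree 1 or 2.** Contract one of its edges. The table of the merged vertex is the product of the two tables, summed over the four values of that edge. The merged vertex has degree at most $2+3-2=3$.

By distributivity, each rule preserves $p_{main}\cdot Z(H)$. No rule increases the cycle rank, and each decreases the total number of vertices and edges. Every table has at most $4^3$ entries.

Suppose that step 2 produced $E_0$ edges. Every number arising in Case 1 is a sum of at most $4^{E_0}$ products of entries from distinct initial tables. It therefore has polynomially many bits, and Case 1 takes polynomial time in total.

### 3.2 Case 2

This case applies when every vertex has degree 3. We prove a more general statement, which will also cover long clauses.

**Proposition 4.** *Let $H$ be a network with $E\ge1$ edges, no isolated vertices and maximum degree at most $3E^{4/5}$. Suppose that $H$ has a description of length $D\ge E$ from which a fixed deterministic procedure computes any table entry in time $D^{O(1)}$.*

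*Let an integer $w$ with $E^{19/20}\le w\le E$ be given, such that every assignment of nonzero weight has at most $w$ active edges. Put $s=\lceil w\log(9E/w)\rceil$. Then $Z(H)$ can be computed deterministically in time $D^{O(1)}2^{O(g(s))}$ and space $D^{O(1)}$.*

*Proof.* If $E\le\log D$, or if $E$ is below a suitable absolute constant, we try all $4^E$ assignments. So assume that $E$ is large and $\log D<E$. Note that $E^{19/20}\le s=O(E)$.

*Step 1: small primes.* The table entries have $D^{O(1)}$ bits, and there are at most $2E$ vertices. Hence $Z(H)<2^B$ for some $B=D^{O(1)}$. By the Chinese remainder theorem, it suffices to compute $Z(H)$ modulo each of the first $B$ primes. These can be listed in polynomial time. Fix one of them, say $p$. Its number of bits is $\lambda=O(\log D)=O(E)$.

*Step 2: groups.* Go through the vertices in any order, and close the current group as soon as its degrees sum to at least $E^{4/5}$. This yields $K\le2E^{1/5}+1$ groups, each with degree sum below $4E^{4/5}$.

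For $i\le j$, let the *bundle* $F_{ij}$ consist of the edges with one end in group $i$ and the other in group $j$. For an assignment $a$, let $W_i(a)\in\{0,\dots,p-1\}$ be the product of the table entries in group $i$, reduced modulo $p$. It depends only on the bundles that meet group $i$.

*Step 3: expansion.* A *profile* is a family $k=(k_{ij})$ of integers with $0\le k_{ij}\le|F_{ij}|$ and $\sum k_{ij}\le w$. For a profile $k$ and a vector $b\in\{0,\dots,\lambda-1\}^K$, let $N(k,b)$ be the number of assignments $a$ such that

- every bundle $F_{ij}$ has exactly $k_{ij}$ active edges, and
- for every $i$, the binary digit of $W_i(a)$ in position $b_i$ is 1.

Assignments with more than $w$ active edges have weight 0. Every other assignment $a$ has exactly one profile, and its weight is congruent to $\prod_iW_i(a)$ modulo $p$. Writing each factor in binary and multiplying out gives
$$Z(H)\equiv\sum_{k,b}2^{b_1+\dots+b_K}\,N(k,b)\pmod p.\tag{1}$$
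The number of terms is at most
$$(E+1)^{K^2}\lambda^K=2^{O(E^{2/5}\log E)}=2^{O(g(s))}.$$

*Step 4: a Boolean network for each term.* Fix $k$ and $b$. The number of assignments to $F_{ij}$ with exactly $k_{ij}$ active edges is
$$A_{ij}=\binom{|F_{ij}|}{k_{ij}}3^{k_{ij}}\le4^{|F_{ij}|}.$$
We represent such an assignment by its index in lexicographic order, written with $r_{ij}=\lceil\log A_{ij}\rceil\le2|F_{ij}|$ bits. This is enumerative coding [4]. An index can be decoded edge by edge in polynomial time, because the number of completions of a prefix is zero or of the form $\binom{h}{c}3^c$.

The Boolean network has one vertex for each group on one side, and one vertex for each index bit on the other.

- A bit of the index of $F_{ij}$ is wired to groups $i$ and $j$, with a single wire if $i=j$. Its table is 1 exactly when its wires agree.
- The table of group $i$ is 1 exactly when each index it sees is below the corresponding $A_{ij}$ and, after decoding, digit $b_i$ of $W_i$ is 1.

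A group without wires contributes a constant factor, which we evaluate directly. Assignments of weight 1 in this network correspond bijectively to the assignments counted by $N(k,b)$. The network has a description of length $D^{O(1)}$, and its tables can be evaluated in polynomial time.

*Step 5: size of the Boolean network.* Let $\kappa=\sum k_{ij}\le w$. The product of the $A_{ij}$ counts some of the assignments with exactly $\kappa$ active edges. Hence
$$\prod_{i\le j}A_{ij}\le\binom E\kappa3^\kappa\le\Big(\frac{9E}{\kappa}\Big)^{\kappa}\le\Big(\frac{9E}{w}\Big)^{w}.$$
The last step uses that $x\log(9E/x)$ is increasing on $(0,E]$. For $\kappa=0$ the product is 1, and the final bound holds as well.

It follows that $\sum r_{ij}\le s+K^2\le2s$. So the Boolean network has at most $4s$ wires and at most $3s$ vertices. A bit vertex has degree at most 2. A group has at most twice as many wires as its degree sum in $H$, so its degree is at most
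$$8E^{4/5}\le E^{171/200}\le s^{9/10}$$
for large $E$.

Theorem 3 with $C=4$ now computes $N(k,b)$ in time $D^{O(1)}2^{O(g(s))}$ and polynomial space. We evaluate the terms of (1) one after another, for each prime in turn, reusing the space. This gives the claimed bounds. ∎

### 3.3 Overall Complexity of the Algorithm

Let $t$ be the cycle rank of the incidence graph, either before or after step (a). The network that reaches Case 2 has cycle rank at most $t$.

If this network is nonempty and has $v$ vertices, it has $E=3v/2$ edges. Its cycle rank is then at least $E-v+1>E/3$, so $E<3t$. Proposition 4 applies with $w=E$, and hence with $s=O(t)$. The whole algorithm therefore takes time $O^*(2^{O(g(t))})$ and polynomial space. This argument does not use any bound on the clause length.

For X3SAT, at most $n$ clauses remain after step (a). Keeping only one edge at each clause leaves a forest, and this deletes at most $2n$ edges. So after step (a) we have $t\le2n$.

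A pair of solutions at maximum distance $k$ can be found by self-reduction. For each variable in turn, restrict the sum in its table to a single pair $(i,j)$. Keep a choice for which the coefficient of $u^k$ stays positive. This takes at most $4n$ further runs on the same graph. We have proved the following.

**Theorem 5.** *Given an XSAT formula whose incidence graph has cycle rank $t$, its HD-polynomial can be computed deterministically in polynomial space and time*
$$O^*\big(2^{O(t/\sqrt{\log(t+2)})}\big).$$
*If the formula has a solution, a pair of solutions at maximum Hamming distance can be found within the same bounds. For every X3SAT formula with $n\ge2$ variables, both tasks can be done in polynomial space and time $O^*(2^{O(n/\sqrt{\log n})})$.*

When clauses are long, the cycle rank can be much larger than $n$. In that situation few edges are active, and the parameter $w$ of Proposition 4 becomes useful.

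**Theorem 6.** *Let an XSAT formula have $n$ variables, $m$ clauses and $L$ literal occurrences. Let $\mu\in\{n,m\}$, and suppose that $L\le\mu^{21/20}$. Then its HD-polynomial can be computed deterministically in polynomial space and time*
$$O^*\big(2^{O(\mu\log(2+L/\mu)/\sqrt{\log(\mu+2)})}\big).$$

*Proof.* Perform (a) and (b), and remove isolated vertices by rule (i). At most $\mu$ clauses remain. If no edge remains, we are done. If $\mu$ is bounded by a constant, so is the number of edges, and we evaluate the network directly. So let $\mu$ be large, and let $L_0\le L$ be the number of remaining edges.

Put $h=\lceil\sqrt{L_0}\,\rceil$. At each vertex of degree $\delta>h$, divide the edges into $\lceil\delta/h\rceil$ blocks of size at most $h$, and split off each block by (c). The degrees sum to $2L_0$, so this adds at most $4\sqrt{L_0}$ edges. The new network has $E$ edges, where $L_0\le E\le5L$. Its maximum degree is at most $h+1\le3E^{4/5}$. Its tables are given by the rules in (b) and (c), so they can be evaluated in polynomial time.

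In an assignment of nonzero weight, each clause has one true literal in each of the two solutions. Hence at most $2\mu$ of the original edges are active. Including the new edges, at most $2\mu+4\sqrt L\le3\mu$ edges are active.

Take $w=\min(E,3\mu)$. Since $E\le5\mu^{21/20}$, we have $E^{19/20}\le w$ for large $\mu$. Proposition 4 therefore applies, and there are two possibilities.

- If $w=E$, then $s=O(\mu)$.
- If $w=3\mu$, then $\mu\le s=O(\mu\log(2+L/\mu))$.

In both cases $g(s)=O(\mu\log(2+L/\mu)/\sqrt{\log(\mu+2)})$. ∎

## 4 Comparing with Reductions to Known Methods

The following remarks describe what the existing reductions give and where the bounds above go further.

**Remark 7.** One can take two copies of the formula, add a bit for each variable that records whether the copies differ, and count these bits with a circuit of linear size. Combined with the reduction of [2], this computes the HD-polynomial of any XSAT formula with exponent $O(n\log\log n/\sqrt{\log n})$. Applying Theorem 3 to a direct encoding gives exponent $O(L/\sqrt{\log L})$ instead.

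Theorem 6 improves on both when $L/n$ tends to infinity and is at most $(\log n)^{o(1)}$. It is also subexponential in the number $m$ of clauses whenever the average clause length is $2^{o(\sqrt{\log m})}$.

**Remark 8.** For X3SAT, the direct encoding has size $O(n)$ after step (a). It therefore already gives the last statement of Theorem 5. It does not give the bound in $t$, since its size grows with $n$ even when $t$ is fixed. Branching on the values of $t$ edges that break all cycles gives only $O^*(4^t)$.

For a family on which these bounds differ, take a connected cubic expander with $v$ vertices. Give each vertex a clause on three variables of its own, one for each incident edge. Along each edge, join the two corresponding variables $y_0$ and $y_v$ by a chain of clauses
$$(y_{i-1},z_i,y_i),\qquad i=1,\dots,v,$$
in which all other variables are new.

Every chain clause has a private variable $z_i$, and the vertex clauses are disjoint. So the equations are independent, and step (a) removes nothing. Here $n=\Theta(v^2)$ and $t=v/2+1$, and the incidence graph has treewidth $\Theta(v)$. The direct encoding gives exponent $O(n/\sqrt{\log n})$. Branching, or dynamic programming over a tree decomposition, gives $O(\sqrt n)$. Theorem 5 gives $O(\sqrt{n/\log n})$.

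**Remark 9.** A better worst-case exponent for X3SAT would carry over to 3-SAT. The standard reduction replaces an ordinary clause $a\vee b\vee c$ by the exact clauses
$$(\neg a,y_1,y_2),\quad(y_2,b,y_3),\quad(y_3,y_4,\neg c),$$
with four new variables. These can be satisfied exactly when $a\vee b\vee c$ is true.

A 3-CNF formula with $M$ clauses thus becomes an X3SAT formula with at most $7M$ variables. Its HD-polynomial is nonzero exactly when the original formula is satisfiable. Time $2^{o(n/\sqrt{\log n})}$ for the HD-polynomial would therefore decide 3-SAT in time $2^{o(M/\sqrt{\log M})}$. To our knowledge, no such algorithm is known.

## 5 Conclusion and Future Work

Given the contraction theorem of [13], the HD-polynomial of an X3SAT formula can be computed in polynomial space and in time subexponential in the cycle rank of its incidence graph. In particular, the time is subexponential in $n$. These bounds are asymptotic, and we make no claim that the algorithm outperforms the branching algorithm of [8] on instances of practical size.

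Two questions remain open. The first is whether the factor $\log(2+L/\mu)$ in Theorem 6 can be removed. The second is whether the exponent $n/\sqrt{\log n}$ for X3SAT can be lowered, which by Remark 9 would also speed up sparse 3-SAT.

## References

1. O. Angelsmark and J. Thapper. Algorithms for the maximum Hamming distance problem. CSCLP 2004.
2. S. Chen, T. Jiang and Y. Zhu. Subexponential-time exact-one hitting set. arXiv:2611.00994, 2026.
3. Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
4. T. M. Cover. Enumerative source encoding. *IEEE Transactions on Information Theory* 19, 1973.
5. P. Crescenzi and G. Rossi. On the Hamming distance of constraint satisfaction problems. *Theoretical Computer Science* 288, 2002.
6. V. Dahllöf. Algorithms for Max Hamming Exact Satisfiability. ISAAC 2005.
7. L. Fu, J. Zhou and M. Yin. Worst case upper bound for the maximum Hamming distance X3SAT problem. 2012.
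8. G. Hoi, S. Jain and F. Stephan. A fast exponential time algorithm for Max Hamming Distance X3SAT. FSTTCS 2019; arXiv:1910.01293.
9. G. Hoi and F. Stephan. Measure and conquer for Max Hamming Distance XSAT. ISAAC 2019.
10. B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory* 11, 2019.
11. T. Koana, S. Kumabe and J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.
12. I. L. Markov and Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing* 38, 2008.
13. OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026, github.com/openai/math.
14. T. J. Schaefer. The complexity of satisfiability problems. STOC 1978.
15. A. D. Scott and G. B. Sorkin. Linear-programming design and analysis of fast algorithms for Max 2-CSP. *Discrete Optimization* 4, 2007.
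16. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
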